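# The Work Function Algorithm Chases Convex Functions: An Analysis via Online Balanced Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the *work function algorithm* (WFA), the standard general-purpose method of competitive analysis, on smoothed online convex optimization. Beyond one dimension, a competitive guarantee was known only for chasing lines and segments. We prove that WFA is competitive for all convex costs. For every parameter $\lambda\in(0,1]$, including the classical choice $\lambda=1$, its competitive ratio in Euclidean $\mathbb R^d$, $d\ge3$, is $2^{\Theta(d)}/\lambda$. The proof views WFA as a balanced descent through the level sets of the work function, and it extends to curved spaces. For geodesically convex costs on a Hadamard manifold with curvature in $[-b^2,-a^2]$, we obtain an algorithm with ratio $2^{O(d)}(1+b\min\{D,1/a\})$, where $D\le\infty$ is the diameter of the action space.

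## 1 Introduction

This paper determines how well the work function algorithm performs on smoothed online convex optimization (SOCO). In round $t$ of this problem a learner sees a convex function $f_t$ and moves to a point $x_t$. She pays the *hitting cost* $f_t(x_t)$ and a *switching cost* equal to the distance moved. When every $f_t$ is the indicator of a convex set, this is the convex body chasing problem of Friedman and Linial (1993).

The work function $w_t(x)$ is the least cost of serving the first $t$ rounds and finishing at $x$. WFA moves to a point that trades this value against the distance from its current position (Chrobak and Larmore, 1992). The rule makes sense for every metrical task system, and it succeeds remarkably often. It is optimal for unrestricted task systems on finite spaces (Borodin and El-Yaniv, 1998). For $k$ servers, Koutsoupias and Papadimitriou (1995) proved a ratio of $2k-1$, which Coester et al. (2026) recently improved to $k$. The variant $\mathrm{WFA}_\lambda$, which discounts the distance by $\lambda$, is competitive for chasing small sets (Burley, 1996) and for the generalized 2-server problem (Sitters, 2014).

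**Work functions and convex costs.** Sitters (2014, Section 6) singled out the competitiveness of $\mathrm{WFA}_\lambda$ on further service systems as a main open direction, and showed that it can chase lines and segments in $\mathbb R^d$. To our knowledge, the case of general convex sets has remained open, even in the plane.

Convex chasing has since been solved by other algorithms. Bubeck et al. (2019) obtained ratio $2^{O(d)}$, Argue et al. (2021) and Sellke (2020) obtained $O(d)$, and Christianson (2026) proved a matching lower bound. The $O(d)$ algorithms compute the work function, but then move to a Steiner point, an average over linear functionals. Their analyses give no bound for WFA. They also require a vector space, which is unavailable when the actions lie on a curved manifold. Work in that setting has concentrated on regret, e.g., Hu et al. (2023).

The closest geometric results concern greedy projection onto *nested* convex sets. The resulting path is self-contracted, meaning that it never moves away from any of its future points. Manselli and Pucci (1991) bounded the length of such paths. Argue et al. (2019), crediting Nazarov, showed that the greedy ratio is $2^{\Theta(d)}$. Zolotov (2018) showed that a long self-contracted curve contains a point configuration that cannot exist in low dimension. These results do not cover WFA, which can leave a point and later return to it.

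**Contributions of this paper.** We show that $\mathrm{WFA}_\lambda$ is $2^{O(d)}/\lambda$-competitive for arbitrary convex costs in Euclidean space (Theorem 8). Both the exponential dependence on $d$ and the factor $1/\lambda$ are necessary (Proposition 2). So WFA does solve convex chasing, but with a ratio exponentially larger than the optimal one.

The key idea comes from Online Balanced Descent (OBD), due to Chen, Goel and Wierman (2018). OBD projects onto a level set chosen by a balance condition, so each step is normal to the level set at which it arrives. We observe that WFA makes steps of this kind on the work function. Since work functions only increase, each step then constrains the entire future path. Our main technical result, Theorem 5, bounds the length of any path that obeys these constraints.

The argument uses linear structure only in a single tangent space. Combining it with a second OBD step gives a competitive algorithm on Hadamard manifolds of bounded curvature (Theorem 9). Its ratio is at most linear in the diameter, and is independent of the diameter when the curvature is bounded away from zero.

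## 2 Online Optimization with Work Functions

Let $M$ be a $d$-dimensional Hadamard manifold, i.e., a complete, simply connected Riemannian manifold of nonpositive curvature. We assume its sectional curvatures lie in $[-b^2,-a^2]$, where $0\le a\le b$, and we write $|xy|$ for distance. The main case is $M=\mathbb R^d$, where $a=b=0$ and $\log_x y=y-x$. Convexity always means convexity along geodesics.

An instance consists of a closed convex set $\mathcal X\subseteq M$, a start $x_0\in\mathcal X$, and convex, lower semicontinuous functions $f_1,\dots,f_T:M\to[0,\infty]$. Each $f_t$ is infinite outside $\mathcal X$ and finite somewhere. An online algorithm picks $x_t$ after seeing $f_t$ and pays
$$\mathrm{cost}(ALG)=\sum_{t=1}^T f_t(x_t)+|x_{t-1}x_t| .$$

We use three standard facts, all elementary in $\mathbb R^d$. See Bridson and Haefliger (1999, Chapters II.1–2) for background.

* **(G1)** The distance is a convex function on $M\times M$.
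* **(G2)** If $P=\log_x p$ and $Q=\log_x q$, then $0\le |pq|^2-\|P-Q\|^2\le \tfrac13b^2\|P\|^2\|Q\|^2$.
* **(G3)** If $z'$ is the point nearest to $z$ in a closed convex set containing $y$, then $|zy|^2\ge|zz'|^2+|z'y|^2$ and $\cosh(a|zy|)\ge\cosh(a|zz'|)\cosh(a|z'y|)$.

The upper bound in (G2) follows from $u\coth u\le1+u^2/3$ and the distance bound of Zhang and Sra (2016),
$$|pq|^2\le b\|Q\|\coth(b\|Q\|)\,\|P\|^2+\|Q\|^2-2\langle P,Q\rangle.$$

**Work functions.** Define $w_0(x)=|x_0x|$ and
$$w_t(x)=\min_y\; w_{t-1}(y)+f_t(y)+|yx| .$$
Each $w_t$ is finite and 1-Lipschitz, and hence $w_0\le w_1\le\dots\le w_T$. By (G1) and induction, each $w_t$ is convex. The minima here and below exist by coercivity and lower semicontinuity.

> **Algorithm 1: $\mathrm{WFA}_\lambda$, for $\lambda\in(0,1]$.**
> In round $t$, move to any minimizer $x_t$ of $\;w_{t-1}(x)+f_t(x)+\lambda|x_{t-1}x|$.

**Performance metric.** The offline optimal cost is $\mathrm{OPT}=\min_x w_T(x)$.

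**Definition 1.** An online algorithm is *$C$-competitive* if its cost is at most $C\cdot\mathrm{OPT}$ on every instance.

The following bound, proved in Appendix A, shows what can be hoped for from Algorithm 1.

**Proposition 2.** *In $\mathbb R^d$, $d\ge3$, the competitive ratio of $\mathrm{WFA}_\lambda$ is at least $2^{\lfloor (d-1)/2\rfloor}/(30\lambda)$, even for chasing nested compact convex sets.*

## 3 WFA as a Balanced Descent

Section 3.1 derives an inequality for one step of WFA, and Section 3.2 turns it into a bound on total movement. Section 3.3 illustrates the hypotheses. Proofs are in the appendices.

### 3.1 A Geometric View

Write $m_t=|x_{t-1}x_t|$. The point $x_t$ also minimizes $w_t+\lambda|x_{t-1}\,\cdot|$, so it is the projection of $x_{t-1}$ onto a sublevel set of $w_t$. The descent stops at the level where the slope of $w_t$ balances the price $\lambda$ of movement. In $\mathbb R^d$, if $w_t$ is differentiable at $x_t$, then
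$$x_t=x_{t-1}-\frac{m_t}{\lambda}\nabla w_t(x_t).$$
This is the implicit OBD step, with $w_t$ in place of $f_t$. Part (iii) of the next lemma is the corresponding proximal inequality, a version of which drives the regret analysis of Chen et al. (2018).

**Lemma 3.** *For every $t\ge1$ and $y\in M$, Algorithm 1 satisfies*

* *(i) $w_t(x_t)=w_{t-1}(x_t)+f_t(x_t)$;*
* *(ii) $w_t(x_t)\le w_t(y)+\lambda|x_ty|$;*
* *(iii) $|x_ty|^2+m_t^2\le|x_{t-1}y|^2+\frac{2m_t}{\lambda}\big(w_t(y)-w_t(x_t)\big)$.*

In the analysis of OBD, the comparison point $y$ is the offline solution. We instead take $y$ to be a *future position $x_u$ of the online algorithm*. Since $w_t(x_u)\le w_u(x_u)$, the resulting inequality involves only the path and the numbers $h_t=w_t(x_t)/\lambda$.

### 3.2 A Length Bound

**Definition 4.** A sequence $x_0,\dots,x_T$ is *$H$-balanced* if its diameter is at most $H$ and there are heights $h_0=0$ and $h_1,\dots,h_T\in[0,H]$ such that
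$$|x_tx_u|^2+m_t^2\le|x_{t-1}x_u|^2+2m_t(h_u-h_t)\qquad(1\le t\le u\le T).\tag{1}$$

Such a sequence can move away from a future point only if that point is higher. The heights need not be monotone, and we assume no bound on their total variation. Write $\ell(s,u)=m_{s+1}+\dots+m_u$ and $L=\ell(0,T)$.

**Theorem 5.** *Every $H$-balanced sequence in $\mathbb R^d$ has $L\le 2^{136(d+1)}H$. The same holds in $M$ if $bH\le 1/(5\sqrt d)$.*

The plan, as in Zolotov (2018), is to find an impossible configuration inside a long path. Fix a small number $\sigma$. For a typical index $s$ we find a later *target* whose distance from $x_s$ is about $\sigma$ times the length of the path leading to it. Along the way, the distance to the target changes slowly.

**Lemma 6.** *Consider an $H$-balanced sequence with all $m_t>0$, and let $\sigma\in(0,1]$ satisfy $H\le\sigma^2L$. There is a set $S\subseteq\{0,\dots,T-1\}$ with $\sum_{s\in S}m_{s+1}\ge L/2$ such that every $s\in S$ has a target $\tau>s$ for which, with $r=|x_sx_\tau|$,*

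* *(a) $r\ge\sigma\,\ell(s,\tau)$;*
* *(b) $\big||x_ux_\tau|^2-r^2\big|\le1600\,\sigma r\,\ell(s,u)$ for $s\le u\le\tau$;*
* *(c) $|x_sx_u|\le80\,\sigma\,\ell(s,u)$ for $u\ge\tau$.*

Geometrically decreasing values of $\sigma$ produce a list of targets, each nearly equidistant from $x_s$ and all earlier targets. The next lemma limits the length of such a list. It is a robust relative of the fact that ultrametric subsets of Euclidean space are affinely independent (Lemin, 1985).

**Lemma 7.** *Let $P_1,\dots,P_{2d+2}\in\mathbb R^d$ have norms $r_i>0$. For $i<j$ put*
$$\eta_{ij}=\eta_{ji}=\frac{\big|\|P_i-P_j\|^2-r_j^2\big|}{r_ir_j}.$$
*Then $\sum_{j\ne i}\eta_{ij}>1/10$ for some $i$.*

### 3.3 Examples

**Nested projections:** By (G3), greedy projection onto nested convex sets satisfies (1) with all heights zero. Theorem 5 thus contains the known $2^{O(d)}$ bound for that algorithm.

**Oscillation:** If a sequence alternates between two points at distance $1$, then (1) forces $h_{t+1}\ge h_t+1$ for $t\ge1$. Returning to a point is allowed, but must be paid for in height.

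**Horocycles:** In the hyperbolic plane, a horocyclic arc of length $u$ has squared chord length $4\,\mathrm{arcsinh}^2(u/2)$. This function is convex near $0$ and has positive derivative for $u>0$. A sufficiently fine uniform sample of an arc therefore satisfies (1) with heights zero, although its diameter is only logarithmic in its length. So Theorem 5 needs some restriction on $bH$.

## 4 A Competitive Ratio for WFA

Our main result shows that Algorithm 1 is competitive under no assumption on the costs beyond convexity. Let $C_d=2^{138(d+1)}$.

**Theorem 8.** *For every $\lambda\in(0,1]$ and every way of breaking ties, $\mathrm{WFA}_\lambda$ is $C_d/\lambda$-competitive in $\mathbb R^d$. On $M$, its cost is at most $C_d\,\mathrm{OPT}/\lambda$ on every instance with $b\cdot\mathrm{OPT}\le\lambda/(20\sqrt d)$.*

Together with Proposition 2, this gives a ratio of $2^{\Theta(d)}/\lambda$ for $d\ge3$, uniformly in $\lambda$. We have not optimized the constant in the exponent. The proof relies on inner products, and we make no claim about WFA under other norms.

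We outline the argument here and give the details in Appendix F. Comparing with the offline endpoint in Lemma 3(iii) keeps the algorithm within distance $2\,\mathrm{OPT}$ of that point. Part (ii) then bounds the heights, so the path is $(4\,\mathrm{OPT}/\lambda)$-balanced and Theorem 5 bounds the switching cost. Finally, parts (i) and (ii) bound the hitting cost by the switching cost plus $3\,\mathrm{OPT}$.

## 5 A Competitive Algorithm for Curved Spaces

When $b>0$, Theorem 8 applies to $\mathrm{WFA}_1$ only while the offline cost is at most $r_0=1/(20b\sqrt d)$. We therefore work in phases. At the end of a phase, we compress all its rounds into one convex function $g$. We then take a primal OBD step on $g$ from the point where the phase began, balancing the distance moved against the level reached.

> **Algorithm 2: WFA with balanced restarts.**
> A phase begins after round $t_0$ at the anchor $z=x_{t_0}$, with the work function reset to $|z\,\cdot|$. In each round $t>t_0$:
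> 1. Update the work function. If its minimum is at most $r_0$, make the move of $\mathrm{WFA}_1$.
> 2. Otherwise, define
> $$g(y)=\inf_{y_{t_0+1},\dots,y_t:\;y_t=y}\ \sum_{i=t_0+1}^t f_i(y_i)+\sum_{i=t_0+2}^t|y_{i-1}y_i|,\qquad \rho=\min_y\max\{|zy|,g(y)\}.$$
> Let $x_t$ be the projection of $z$ onto $\{g\le\rho\}$, and begin a new phase.

**Theorem 9.** *Let $\mathcal X$ have diameter $D\in(0,\infty]$, let $b>0$, and suppose $\Gamma=\min\{D,1/a\}$ is finite. Then Algorithm 2 has competitive ratio at most $21\,C_d\,(1+180\sqrt d\,b\,\Gamma)$.*

The proof follows the two-case potential argument of Chen et al. (2018). If the offline point is not below the chosen level, the offline solution pays for the phase. If it is below, the projection brings the anchor closer to it. Their analysis turns this into linear progress by assuming that the costs are steep. Negative curvature has the same effect for arbitrary convex costs.

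**Corollary 10.** *If $a>0$, then SOCO on all of $M$ admits a $2^{O(d)}\,b/a$-competitive algorithm.*

This gives ratio $2^{O(d)}$ on real, complex and quaternionic hyperbolic spaces, where $b/a\le2$. Theorem 9 also covers positive definite $n\times n$ matrices with eigenvalues in $[1,\kappa]$, under the affine-invariant metric. There $b\le1$ and $D\le\sqrt n\log\kappa$, so the ratio is $2^{O(n^2)}(1+\log\kappa)$. We do not know whether the dependence on $D$ can be removed in general when $a=0$.

## Appendix A. Lower bound on the competitive ratio

We force WFA along a superposition of helices. The closest precedents are the exponential lower bound for greedy projection in Argue et al. (2019) and the helical curves of Daniilidis et al. (2019).

**A trigonometric sum.** Let $k=\lfloor(d-1)/2\rfloor$ and $\operatorname{sinc}\theta=(\sin\theta)/\theta$. We claim that for all $\theta>0$,
$$\sum_{j=1}^k2^j\operatorname{sinc}(8^j\theta)\ge-2.\tag{2}$$
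Let $J$ be the number of $j\in\{1,\dots,k\}$ with $8^j\theta\le\pi$. Terms with $j\le J$ are nonnegative, and for $j<J$ the sinc factor is at least $\operatorname{sinc}(\pi/8)>0.97$. These terms contribute at least $0.97(2^J-2)$. A term with $j>J$ is at least $-2^j/(\pi8^{j-J-1})$, so these terms contribute at least $-\frac{8}{3\pi}2^J\ge-0.85\cdot2^J$. This proves (2).

**The curve.** Put $A=2^{k/2}/(10\lambda)$, $\omega_j=8^j\max\{1,A^2\}$ and $\rho_j=A2^{j/2}/\omega_j$. Then $\sum_j\rho_j^2\le\sum_j\rho_j^2\omega_j\le1/3$. In $\mathbb R\times\mathbb C^k\subseteq\mathbb R^d$ define
$$\gamma(s)=(s,\rho_1e^{i\omega_1s},\dots,\rho_ke^{i\omega_ks}),\qquad 1\le s\le2 .$$
Its norm is strictly increasing and lies in $[1,3]$. Its speed is a constant $V\ge A2^{k/2}=2^k/(10\lambda)$. For $u>0$ and $\delta=\gamma(s+u)-\gamma(s)$, the bound $1-\cos\theta\le\theta$ and (2) give
$$\langle\gamma(s),\delta\rangle=su-\sum_j\rho_j^2(1-\cos\omega_ju)\ge\tfrac23u,\tag{3}$$
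$$\langle\gamma'(s),\delta\rangle=u+uA^2\sum_j2^j\operatorname{sinc}(\omega_ju)\ge-2A^2u .$$
Therefore
$$\Big\langle\frac{\gamma(s)}{\|\gamma(s)\|}+\lambda\frac{\gamma'(s)}V,\ \delta\Big\rangle\ge\Big(\frac29-\frac15\Big)u\ge\frac{\|\delta\|}{45V}.\tag{4}$$

Let $x_0=0$, and sample $x_1=\gamma(1),\dots,x_T=\gamma(2)$ along the curve. Put $e_t=(x_t-x_{t-1})/m_t$ and $n_t=x_t/\|x_t\|+\lambda e_t$. Sample so finely that $\ell(1,T)\ge V-1$ and, for $t\ge2$, the vector $e_t$ is within $1/(45V)$ of the unit tangent at $x_t$. Then $\langle n_t,x_{t'}-x_t\rangle\ge0$ for all $t'\ge t$. This follows from (4) when $t\ge2$, and from (3) when $t=1$.

**The requests.** Request the nested sets
$$K_t=\{y:\ \|y\|\le3,\ \ \langle n_s,y-x_s\rangle\ge0\text{ for }1\le s\le t\}.$$
We have just shown that $x_t\in K_t$. For $y\in K_t$ we have $w_{t-1}(y)=\|y\|$, since moving straight to $y$ serves all earlier requests. By Cauchy–Schwarz,
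$$\|y\|+\lambda\|y-x_{t-1}\|\ge\Big\langle\frac{x_t}{\|x_t\|},y\Big\rangle+\lambda\langle e_t,y-x_{t-1}\rangle=\|x_t\|+\lambda m_t+\langle n_t,y-x_t\rangle .$$
So $x_t$ minimizes the left side over $K_t$. Any minimizer $y$ must be a multiple of $x_t$ with $\langle n_t,y-x_t\rangle=0$. Since $\|x_t\|>\|x_{t-1}\|$ implies $\langle n_t,x_t\rangle>0$, this forces $y=x_t$.

By induction, WFA visits $x_1,\dots,x_T$ and pays at least $\|x_1\|+V-1\ge V$. On the other hand, $\mathrm{OPT}\le\|x_T\|\le3$. ∎

## Appendix B. Proof of Lemma 3

Let $\mu$ be the minimum value in Algorithm 1. Given $x$, let $y$ attain the minimum defining $w_t(x)$. Since $\lambda\le1$,
$$w_t(x)+\lambda|x_{t-1}x|\ge w_{t-1}(y)+f_t(y)+\lambda|x_{t-1}y|\ge\mu .$$
Also $w_t(x_t)\le w_{t-1}(x_t)+f_t(x_t)=\mu-\lambda m_t$. Together these prove (i) and show that $x_t$ minimizes $w_t+\lambda|x_{t-1}\,\cdot|$. Part (ii) follows by the triangle inequality.

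Part (iii) is trivial if $m_t=0$. Otherwise let $U=\log_{x_t}x_{t-1}$, $Y=\log_{x_t}y$ and $y_\epsilon=\exp_{x_t}(\epsilon Y)$. Convexity of $w_t$ and differentiation of the distance give
$$w_t(y_\epsilon)\le w_t(x_t)+\epsilon\big(w_t(y)-w_t(x_t)\big),\qquad |x_{t-1}y_\epsilon|=m_t-\epsilon\frac{\langle U,Y\rangle}{m_t}+o(\epsilon).$$
Minimality of $x_t$ then yields $\lambda\langle U,Y\rangle\le m_t(w_t(y)-w_t(x_t))$. By (G2), $|x_{t-1}y|^2\ge m_t^2+|x_ty|^2-2\langle U,Y\rangle$. Combining the two inequalities proves (iii). ∎

## Appendix C. Proof of Lemma 6

Put $G_t=h_t+\sigma^2\ell(0,t)$. Call $t$ a *record* if $G_t\le G_u$ for all $u\ge t$. Both $0$ and $T$ are records.

**Step 1: motion between records.** Suppose $s<u$, the index $u$ is a record, and no record lies strictly between $s$ and $u$. We claim that
$$G_t\ge G_u\quad(s<t\le u),\qquad\text{and}\qquad|x_sx_u|\ge\sigma\ell(s,u).\tag{5}$$
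For $s<t\le u$, the minimum of $G$ on $\{t,\dots,T\}$ is attained at a record, hence at an index at least $u$. This minimum is therefore $G_u$, which gives the first claim. Equivalently, $h_t-h_u\ge\sigma^2\ell(t,u)$. Now (1) and $\sigma\le1$ give
$$|x_{t-1}x_u|^2-|x_tx_u|^2\ge m_t^2+2\sigma^2m_t\ell(t,u)\ge\sigma^2\big(\ell(t-1,u)^2-\ell(t,u)^2\big).$$
Summing over $s<t\le u$ gives the second claim.

**Step 2: blocks.** We cut $[0,T]$ into blocks whose endpoints are records, working from right to left and starting with $\tau=T$. Given a record $\tau>0$, call $s<\tau$ *slow* if $|x_sx_\tau|<\sigma\ell(s,\tau)$.

* If no index is slow, set $v=\alpha=0$, form the block $[\alpha,\tau]$, and stop.
* Otherwise, let $v$ be the largest slow index and let $\alpha$ be the smallest record greater than $v$. By (5), $\alpha\ne\tau$, so $0<\alpha<\tau$. Form the block $[\alpha,\tau]$ and continue with $\alpha$ in place of $\tau$.

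The target of each $s$ with $\alpha\le s<\tau$ is $\tau$. No such $s$ is slow, so (a) holds.

**Step 3: estimates within a block.** For a block $[\alpha,\tau]$ define
$$\Lambda=\ell(v,\tau),\qquad\Delta=G_\tau-G_\alpha\ge0,\qquad\varphi_t=|x_tx_\tau|^2 .$$
Let $R=\sigma\Lambda+\Delta/\sigma$, except that for the leftmost block we let $R=\sigma\Lambda+\Delta/\sigma+H$.

For $v<t\le\tau$ we have $G_t\ge G_\alpha$. This holds by (5) when $t\le\alpha$, and because $\alpha$ is a record when $t>\alpha$. Thus $h_\tau-h_t\le G_\tau-G_t\le\Delta$, and (1) gives
$$\varphi_t-\varphi_{t-1}\le2m_t\Delta\qquad(v<t\le\tau).\tag{6}$$
In the leftmost block, $\varphi_t\le H^2\le R^2$. In any other block $v$ is slow, so (6) gives $\varphi_t\le\sigma^2\Lambda^2+2\Lambda\Delta\le R^2$. Hence every point of a block is within distance $R$ of $x_\tau$.

The total variation of $\varphi$ on the block equals $\varphi_\alpha-\varphi_\tau$ plus twice the sum of its positive increments. Using (6) and $4\Lambda\Delta\le R^2$, we obtain
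$$\sum_{t=\alpha+1}^{\tau}|\varphi_t-\varphi_{t-1}|\le R^2+4\Lambda\Delta\le2R^2.\tag{7}$$

Next we sum over blocks. The block immediately to the left of $[\alpha,\tau]$, if there is one, begins at a record smaller than $\alpha$, hence at an index at most $v$. So $\Lambda$ is at most the combined path length of these two blocks, and $\sum\Lambda\le2L$. Also $\sum\Delta=G_T\le H+\sigma^2L\le2\sigma^2L$. It follows that
$$\sum R\le2\sigma L+2\sigma L+H\le5\sigma L.\tag{8}$$

**Step 4: typical indices.** The steps of the block $[\alpha,\tau]$ are $t=\alpha+1,\dots,\tau$. Give each step the charge
$$c_t=\frac{|\varphi_t-\varphi_{t-1}|}R+R\,\mathbf 1[t=\alpha+1]+R\,\mathbf 1[t=\tau],$$
where $\varphi$ and $R$ are those of its block. By (7) and (8), $\sum_tc_t\le20\sigma L$. Let $S$ be the set of $s<T$ such that
$$c_{s+1}+\dots+c_u\le40\,\sigma\ell(s,u)\qquad\text{for all }u>s.\tag{9}$$

We bound the complement of $S$ by the covering argument behind the Hardy–Littlewood maximal inequality. Take the smallest $s<T$ outside $S$ and an index $u$ violating (9). Repeat with the smallest such index that is at least $u$, and so on. The intervals $[s,u)$ obtained are disjoint and cover the complement of $S$. Hence
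$$\sum_{s\notin S}m_{s+1}\le\frac{\sum_tc_t}{40\sigma}\le \frac L2 .$$

Now let $s\in S$ have target $\tau$. By (9) and (a), $R\le c_\tau\le40\sigma\ell(s,\tau)\le40r$. For $s\le u\le\tau$ this gives
$$|\varphi_u-\varphi_s|\le R\,(c_{s+1}+\dots+c_u)\le1600\,\sigma r\,\ell(s,u),$$
which is (b).

Finally let $u\ge\tau$. Every block with a step in $(s,u]$ has its first or last step there, and so contributes at least its own $R$ to $c_{s+1}+\dots+c_u$. Each block has diameter at most $2R$. The triangle inequality and (9) give $|x_sx_u|\le2(c_{s+1}+\dots+c_u)\le80\sigma\ell(s,u)$, which is (c). ∎

## Appendix D. Proof of Lemma 7

Suppose every row sum is at most $1/10$. For $i<j$ put
$$E_{ij}=\|P_i-P_j\|^2-r_j^2=r_i^2-2\langle P_i,P_j\rangle .$$
Then $r_i^2-2r_ir_j\le E_{ij}\le\eta_{ij}r_ir_j$, so $r_i\le3r_j$.

For $k=1,\dots,d+1$ let $I_k=\{2k-1,2k\}$ and $V_k=(P_{2k}-P_{2k-1})/r_{2k}$. Then
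$$\|V_k\|^2=1+E_{2k-1,2k}/r_{2k}^2\ge1-3\eta_{2k-1,2k}.$$
If $k<l$ and $i\in I_k$, then $2\langle P_i,P_{2l}-P_{2l-1}\rangle=E_{i,2l-1}-E_{i,2l}$. Therefore
$$|\langle V_k,V_l\rangle|\le\frac12\sum_{i\in I_k,\,j\in I_l}\eta_{ij}\frac{r_ir_j}{r_{2k}r_{2l}}\le\frac92\sum_{i\in I_k,\,j\in I_l}\eta_{ij}.$$
Combining these bounds, for every $k$,
$$\|V_k\|^2-\sum_{l\ne k}|\langle V_k,V_l\rangle|\ge1-\frac92\sum_{i\in I_k}\sum_{j\ne i}\eta_{ij}\ge\frac1{10}.$$
The Gram matrix of $V_1,\dots,V_{d+1}$ is thus strictly diagonally dominant, hence nonsingular. This is impossible in $\mathbb R^d$. ∎

## Appendix E. Proof of Theorem 5

Deleting the indices $t\ge1$ with $m_t=0$ preserves both (1) and $L$, so assume all $m_t>0$. Let $q=2^{17}$, and suppose for contradiction that $L>q^{8(d+1)}H$.

Lemma 6 applies to each of the $4d+4$ values $\sigma=1,q^{-1},\dots,q^{-(4d+3)}$. Pick an index $s$ with probability $m_{s+1}/L$. It belongs to each resulting set $S$ with probability at least $1/2$, so some $s$ belongs to at least $n=2d+2$ of them.

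Fix this $s$. Let $\sigma_1>\dots>\sigma_n$ be corresponding values of $\sigma$, with targets $\tau_1,\dots,\tau_n$. Put $p_i=x_{\tau_i}$ and $r_i=|x_sp_i|$. By (a) and the diameter bound, $0<r_i\le H$.

Let $i<j$. If $\tau_i\ge\tau_j$, then (a) for $\sigma_i$ and (c) for $\sigma_j$ give
$$\sigma_i\ell(s,\tau_i)\le r_i\le80\sigma_j\ell(s,\tau_i),$$
which contradicts $\sigma_i\ge q\sigma_j$. So $\tau_i<\tau_j$. We may therefore apply (b) for $\sigma_j$ at $u=\tau_i$, followed by (a) for $\sigma_i$:
$$\big||p_ip_j|^2-r_j^2\big|\le1600\,\sigma_jr_j\,\ell(s,\tau_i)\le1600\,\frac{\sigma_j}{\sigma_i}\,r_ir_j\le50^{-(j-i)}r_ir_j .$$

Now let $P_i=\log_{x_s}p_i$. These vectors lie in a $d$-dimensional Euclidean space and have norms $r_i$. By (G2), the quantities in Lemma 7 satisfy $\eta_{ij}\le50^{-|i-j|}+b^2H^2/3$. Every row sum is then at most
$$\frac2{49}+\frac{2d+1}3\,b^2H^2\le\frac2{49}+\frac1{25}<\frac1{10},$$
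contradicting Lemma 7. ∎

## Appendix F. Proof of Theorem 8

Let $y$ minimize $w_T$. By monotonicity of the work functions, $|x_0y|\le w_t(y)\le\mathrm{OPT}$ for every $t$. We show by induction that $|x_ty|\le2\,\mathrm{OPT}$. This holds for $t=0$, and for $t\ge1$ there are two cases.

1. If $w_t(x_t)\ge\mathrm{OPT}$, then Lemma 3(iii) gives $|x_ty|\le|x_{t-1}y|$.
2. If $w_t(x_t)<\mathrm{OPT}$, then $|x_ty|\le|x_0x_t|+|x_0y|\le w_t(x_t)+\mathrm{OPT}\le2\,\mathrm{OPT}$.

So the path has diameter at most $4\,\mathrm{OPT}$, and Lemma 3(ii) gives $w_t(x_t)\le3\,\mathrm{OPT}$.

Put $h_t=w_t(x_t)/\lambda$. For $u\ge t$, Lemma 3(iii) at the point $x_u$, together with $w_t(x_u)\le w_u(x_u)$, gives (1). The path is therefore $H$-balanced with $H=4\,\mathrm{OPT}/\lambda$. The hypothesis on $b$ says that $bH\le1/(5\sqrt d)$, so Theorem 5 gives $L\le2^{136(d+1)}H$.

It remains to bound the hitting costs. Lemma 3(ii) also holds at $t=0$, because $w_0(x_0)=0$. Applying (i) in round $t$ and (ii) in round $t-1$,
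$$f_t(x_t)=w_t(x_t)-w_{t-1}(x_t)\le w_t(x_t)-w_{t-1}(x_{t-1})+\lambda m_t .$$
Summing over $t$ and adding the switching costs,
$$\mathrm{cost}(\mathrm{WFA}_\lambda)\le3\,\mathrm{OPT}+2L\le11\cdot2^{136(d+1)}\,\frac{\mathrm{OPT}}\lambda\le C_d\frac{\mathrm{OPT}}\lambda.\qquad∎$$

## Appendix G. Proof of Theorem 9

The function $g$ is the sum of $f_t$ and a finite, nonnegative, convex, 1-Lipschitz function. So $\rho$ is attained and $\{g\le\rho\}$ is nonempty, closed and convex. Consider a completed phase with anchor $z$, and let $z'$ be the next anchor. By construction, $|zz'|\le\rho$ and $f_t(z')\le g(z')\le\rho$.

**The online cost of a phase.** For any $\epsilon>0$, some path in the definition of $g(z')$ costs at most $\rho+\epsilon$. It starts within $2\rho+\epsilon$ of $z$, so the phase can be served from $z$ at cost at most $3\rho+2\epsilon$. Since the phase ended, $r_0<3\rho$.

By Theorem 8, the rounds before the last one cost at most $C_dr_0$. In particular, they end within distance $C_dr_0$ of $z$, so the last round costs at most $C_dr_0+2\rho$. The whole phase therefore costs at most $7C_d\rho$.

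**The change in potential.** Let $y$ and $y'$ be the positions of an optimal offline solution at the start and end of the phase, and let $c$ be its cost during the phase. Then $g(y')\le c$ and $|zy'|\le|zy|+c$. With $\beta=\min\{1,r_0/(9\Gamma)\}$, we claim that
$$\beta\rho+|z'y'|-|zy|\le3c.\tag{10}$$

*Case 1: $g(y')\ge\rho$.* Then $\rho\le c$ and $|z'y'|\le|zy'|+\rho$, which gives (10).

*Case 2: $g(y')<\rho$.* Then $|zz'|=\rho$. Otherwise, moving slightly from $z'$ toward $y'$ would make both $g$ and the distance to $z$ smaller than $\rho$, contrary to the definition of $\rho$.

Put $\delta=|zy'|-|z'y'|$, which is nonnegative by (G3). If $D<\infty$, the first inequality in (G3) gives
$$\delta\ge\frac{\rho^2}{2D}\ge\frac{r_0}{6D}\,\rho .$$
If $a>0$, we use the second inequality. The function $\psi=\log\cosh$ is 1-Lipschitz and convex, vanishes at $0$, and satisfies $\psi(u)\ge u^2/3$ on $[0,1]$. Since $\rho\ge r_0/3$ and $ar_0\le1$,
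$$a\delta\ge\psi(a|zy'|)-\psi(a|z'y'|)\ge\psi(a\rho)\ge\frac{3\rho}{r_0}\,\psi\Big(\frac{ar_0}3\Big)\ge\frac{a^2r_0}9\,\rho .$$
Thus $\delta\ge\beta\rho$, whichever term attains $\Gamma$, and (10) follows.

**Summation.** Let $z_*$ and $y_*$ be the online and offline positions after the last completed phase, or $x_0$ if there is none. Let $c_*$ be the offline cost of the remaining rounds. These rounds can be served from $z_*$ at cost at most $|z_*y_*|+c_*$. Their optimal cost from $z_*$ is also at most $r_0$, so Theorem 8 bounds their online cost by $C_d(|z_*y_*|+c_*)$.

Summing (10) over the completed phases gives $\beta\sum\rho+|z_*y_*|\le3(\mathrm{OPT}-c_*)$. Hence the total online cost is at most
$$7C_d\sum\rho+C_d\big(|z_*y_*|+c_*\big)\le\frac{7C_d}\beta\Big(\beta\sum\rho+|z_*y_*|+c_*\Big)\le\frac{21C_d}\beta\,\mathrm{OPT}.$$
Finally, $1/\beta\le1+9\Gamma/r_0=1+180\sqrt d\,b\,\Gamma$. ∎
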